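# Spectra of scale-invariant random adjacency matrices and the extensivity of the $S_q$ entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ensembles of random adjacency matrices which are invariant under relabelling of the nodes. Suppose that the spectrum of a random principal minor of a large $M\times M$ adjacency matrix, each node being kept with a fixed probability, takes one value with probability at least $M^{-K}$. It is shown that changing $M^{1+\varepsilon}$ pairs then reduces the matrix to a bounded number of blocks, constant off the diagonal. The exponent 1 is optimal.

It follows that, if an ensemble is scale-invariant up to $O(1/N)$ in total variation, the entropy $S_q$ with $0<q<1$ can be extensive only when the ensemble concentrates on such matrices. This holds even for the entropy of the eigenvalues alone. Among strictly scale-invariant ensembles whose disjoint minors are independent, the $S_q$ entropy of the unlabelled graph, with $0<q<1$, is extensive exactly for the deterministic block ensembles with $r\ge6$ blocks and $q=1-4/(r-1)$.

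## I. Introduction

Random matrix ensembles offer a natural test of which entropy grows in proportion to the size of a strongly correlated system. The Tsallis entropy [1] of a set of probabilities $p_i$ is

$$S_q=\frac{1}{1-q}\Big(\sum_i p_i^q-1\Big),\qquad q>0. \tag{1}$$

It is called extensive if $S_q/f$ has a finite nonzero limit as the number $f$ of degrees of freedom grows. Tsallis, Gell-Mann and Sato [2] associated extensivity for $q\ne1$ with an asymptotically scale-invariant occupation of phase space.

Bertuola and Pato [3] examined this idea in disordered matrix ensembles and found that scale invariance is not sufficient. They reached extensivity at fixed $q\neq1$ only by restricting the phase space. For instance, Erdős–Rényi graphs limited to $d$ edges give $q=1-1/d$. Their examples leave open whether a restriction is always necessary, what form it must take, and which indices a strictly scale-invariant ensemble can have. We address these questions for adjacency matrices.

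An *ensemble* is a sequence of distributions $P_N$ on simple graphs with $N$ nodes, each invariant under relabelling, and $f=N(N-1)/2$. Let $P'_N$ be obtained from $P_N$ by summing over the last row and column. The ensemble is *strictly scale-invariant* if $P'_N=P_{N-1}$, and *asymptotically scale-invariant* if, in total variation,

$$\|P'_N-P_{N-1}\|\le C/N. \tag{2}$$

With fixed parameters, the disordered graphs of Ref. [3] are strictly scale-invariant, and its restricted graphs satisfy (2) with $C=2d$.

We denote by $S_q^{\rm el}$, $S_q^{\rm iso}$ and $S_q^{\rm sp}$ the entropies of the matrix elements, of the isomorphism class and of the spectrum (with multiplicities). For $q>1$ all three are bounded. For $0<q<1$, merging states decreases (1), so

$$S_q^{\rm sp}\le S_q^{\rm iso}\le S_q^{\rm el}. \tag{3}$$

An upper bound on $S_q^{\rm sp}$ is therefore the weakest hypothesis. It is also the hardest to use, since different graphs may share their eigenvalues.

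To describe the restriction, call *background with $r$ types* an assignment of types $\tau(v)\in\{1,\dots,r\}$ to the nodes, together with a symmetric $0/1$ function $b(u,v)$ which depends only on $\tau(u)$ and $\tau(v)$. Its *defect graph* $H$ joins the distinct nodes whose adjacency differs from $b$. Let ${\rm dist}_r(\Gamma)$ be the least possible number of edges of $H$ for the graph $\Gamma$. If it vanishes, $\Gamma$ is an *$r$-block graph*.

We show that, under (2) and for $0<q<1$, polynomial growth of $S_q^{\rm sp}$ forces ${\rm dist}_r\le N^{1+\varepsilon}$ with probability tending to one, for some fixed $r$. Under strict scale invariance the defects disappear. If, in addition, disjoint minors are independent, we find all the indices for which $S_q^{\rm iso}$ is extensive. These results follow from an inverse theorem for the spectrum of a random minor of a single matrix.

The closest earlier results known to us are those of Erdős and Hajnal [4] and of Alon and Bollobás [5], on graphs with few nonisomorphic induced subgraphs. When their number is polynomial, deleting a small fraction of the nodes leaves a defect graph with bounded components [4]. We assume much less, namely that a single spectrum has polynomially large probability. Our conclusion does not bound the components, but it involves no deleted nodes.

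Our theorem is of the inverse Littlewood–Offord type [6]. Inverse theorems for a single quadratic or multilinear form, up to a small fraction of its coefficients, were obtained in Ref. [7], where the case of several nonlinear polynomials is raised as an open question. Here the polynomials are the traces of the powers of the matrix. The Shannon entropy of labelled scale-invariant graphs was studied in Refs. [8,9].

## II. Unrestricted occupation of phase space

In this section we show that a matrix which is far from block form has minors with widely spread spectra. Let $\Gamma$ be a graph on $M$ nodes, with adjacency $a(u,v)$. Keep each node independently with probability $\rho$. Let $Q_\rho(\Gamma)$ be the largest probability with which the spectrum of the resulting minor takes a given value.

**Theorem 1.** *For all $K,\varepsilon>0$ there is an integer $r=r(K,\varepsilon)$ such that, for every $\rho\in(0,1)$ and every graph $\Gamma$ on $M\ge M_0(K,\varepsilon,\rho)$ nodes,*

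$$Q_\rho(\Gamma)\ge M^{-K}\quad\Longrightarrow\quad {\rm dist}_r(\Gamma)\le M^{1+\varepsilon}. \tag{4}$$

The exponent 1 cannot be lowered. The minors of a perfect matching have at most $(M+1)^2$ spectra. On the other hand, $M/8$ defects leave at least $M/4$ of its edges untouched, and a matching with more than $r^2$ edges is not an $r$-block graph. Hence ${\rm dist}_r>M/8$ for $M>4r^2$.

Below, $l\ge4$ is even, $L$ is a finite set of such integers, $\lambda=\rho(1-\rho)$, and $M$ is large. Implied constants may depend on the fixed parameters, but not on $\Gamma$.

### A. Traces and cycles

For distinct nodes define

$$\kappa_l(v_1,\dots,v_l)=\sum_{\pi}\ \prod_{i\ {\rm mod}\ l}a(v_{\pi(i)},v_{\pi(i+1)}), \tag{5}$$

where $\pi$ runs over the permutations of $1,\dots,l$. Given disjoint node sets $X_1,\dots,X_l$, extend $\kappa_l$ multilinearly to formal combinations of the nodes of these sets.

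Let $p$ be a prime and $e(t)=\exp(2\pi i t/p)$. Let the $\eta_v$ be independent, equal to $\pm1$ with probability $\lambda$ each and to $0$ otherwise. With $\eta_i=\sum_{v\in X_i}\eta_v v$, put

$${\rm bias}_l=\max_{\theta\not\equiv0\ ({\rm mod}\ p)}\mathbb E\,e\big(\theta\kappa_l(\eta_1,\dots,\eta_l)\big). \tag{6}$$

If a linear form $\varphi$ has $w$ nonzero coefficients modulo $p$, then

$$0\le\mathbb E\,e(\varphi(\eta_i))=\prod_v\big[1-4\lambda\sin^2(\pi\varphi_v/p)\big]\le \exp(-\lambda w/p^2). \tag{7}$$

The first lemma is the usual differencing argument, applied to subgraph counts modulo $p$ by Kolaitis and Kopparty [10].

**Lemma 1.** *For any choice of the sets $X_i$, made separately for each $l\in L$,*

$$Q_\rho(\Gamma)\le p^{-|L|}+\max_{l\in L}\,({\rm bias}_l)^{1/2^l}.$$

*Proof.* The spectrum determines the trace $T_l$ of the $l$th power of the minor. By Fourier inversion modulo $p$, it suffices to bound $|\mathbb E\,e(F)|$ for $F=\sum_{j\in L}\theta_jT_j$ with $\theta\not\equiv0$. Let $l$ be the largest index with $\theta_l\not\equiv0$.

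Since $T_j$ counts closed walks, $F$ is, modulo $p$, a polynomial of degree at most $l$ in the indicators $x_v$ of the kept nodes. For distinct nodes, the coefficient of $x_{v_1}\cdots x_{v_l}$ is $\theta_l\kappa_l(v_1,\dots,v_l)$.

Fix the indicators outside the $X_i$, and apply the Cauchy–Schwarz inequality once for each $X_i$. This bounds $|\mathbb E\,e(F)|^{2^l}$ by the mean of $e(\cdot)$ at the $l$-fold difference of $F$, taken between two independent copies $x,x'$ of each group of variables. The difference kills every monomial which misses some $X_i$. What remains is $\theta_l\kappa_l(\eta_1,\dots,\eta_l)$, with $\eta_v=x_v-x'_v$. ∎

Now fix a background on some set of nodes. A *ring* is a cycle $v_1\cdots v_l$ of the defect graph $H$ of one of two kinds:

- all its nodes have the same type; or
- its odd-numbered nodes have one type, its even-numbered nodes have one type, and no edge of $H$ joins two of its nodes of equal parity.

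Rings are *separated* if they are disjoint and no edge of $H$ joins two of them. An *$l$-system* of size $m$ is a family of separated rings $v_{j,1}\cdots v_{j,l}$, $1\le j\le m$, such that the maps $v_{j,i}\mapsto v_{j',i}$ preserve the types and $H$. With $r$ types, any family of separated rings contains an $l$-system formed by a fraction at least $r^{-2}2^{-l^2}$ of them.

**Lemma 2.** *For an $l$-system and $\nu_i=\sum_j\nu_{ij}v_{j,i}$,*

$$\kappa_l(\nu_1,\dots,\nu_l)=\Delta\sum_j\prod_{i=1}^l\nu_{ij}+\sum_{\mathcal P}\Delta_{\mathcal P}\prod_{I\in\mathcal P}\Big(\sum_j\prod_{i\in I}\nu_{ij}\Big). \tag{8}$$

*Here $\mathcal P$ runs over the partitions of $\{1,\dots,l\}$ into at least two parts, the coefficients are integers, and $0<|\Delta|\le l\cdot l!$.*

*Proof.* For $i\ne i'$ we have $a(v_{j,i},v_{j',i'})=b_{ii'}+h_{ii'}\delta_{jj'}$, where $h=a-b$ inside one ring. Insert this in (5) and expand. In each term, the edges carrying a factor $h$ divide the cycle into components $I$, and $j$ must be constant on each component. This gives (8). The coefficient $\Delta$ comes from the terms with $l$ or $l-1$ factors $h$.

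Put $b_0=b_{12}$. Every edge of $H$ inside the ring has $b=b_0$ and $h=1-2b_0$. The pair which closes a Hamiltonian path of $H$ in the ring also has $b=b_0$. For the second kind of ring this holds because the path alternates in parity and $l$ is even.

Let $n_1\ge1$ count the permutations whose cycle lies in $H$. Let $n_2\ge ln_1$ count the choices of a permutation and of one edge of its cycle such that the other edges lie in $H$. Then $\Delta=n_1$ if $b_0=0$, and $\Delta=n_1-n_2<0$ if $b_0=1$. ∎

**Lemma 3.** *Fix $\gamma>0$ and $L$. If $\Gamma$ contains an $l$-system of size at least $M^\gamma$ for every $l\in L$, then $Q_\rho(\Gamma)\le2M^{-\gamma|L|/3}$ for large $M$.*

*Proof.* Take $M^{\gamma/3}\le p\le2M^{\gamma/3}$. For a system of size $m$ let $X_i=\{v_{j,i}:j\le m\}$, and write $\eta_{ij}$ for the variable at $v_{j,i}$.

Fix $\eta_1,\dots,\eta_{l-1}$. By (8), the coefficient of $\eta_{lj}$ is $G(\eta_{1j},\dots,\eta_{l-1,j})$, where $G$ is affine in each variable and has top coefficient $\Delta$. Its other coefficients depend on $\eta_1,\dots,\eta_{l-1}$, but not on $j$. Since $p\nmid\Delta$, the polynomial $G$ is nonzero modulo $p$ at some point of $\{0,1\}^{l-1}$.

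By the Chernoff bound, every point of this cube occurs as $(\eta_{1j},\dots,\eta_{l-1,j})$ for at least $\lambda^lm/2$ indices $j$, except with probability $2^l\exp(-\lambda^lm/8)$. Hence (7) gives

$${\rm bias}_l\le2^l\exp(-\lambda^lm/8)+\exp\big[-\lambda^{l+1}m/(2p^2)\big].$$

This is smaller than any power of $1/M$, and Lemma 1 applies. ∎

### B. Dense case

We first prove a weak form of (4), valid on every polynomially large set of nodes.

For a symmetric $0/1$ matrix $B$, let $B[t]$ be the graph with one class of $t$ nodes for each index $\alpha$. Distinct nodes of the classes $\alpha,\alpha'$ are adjacent when $B_{\alpha\alpha'}=1$. Copies of $B[t]$ are always understood to be induced.

Call disjoint node sets $J_1,\dots,J_l$ an *$(l,k)$-frame* if there are integer combinations $D_{s,i}$ of the nodes of $J_i$, for $1\le s\le k$, such that

$$\kappa_l(D_{s_1,1},\dots,D_{s_l,l})=\begin{cases}\Delta',&s_1=\dots=s_l,\\0,&\text{otherwise,}\end{cases}\qquad 0<|\Delta'|\le2^l\,l\cdot l!. \tag{9}$$

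**Lemma 4.** *For all $l,k$ there is $r_0$ such that $B[2l]$ contains an $(l,k)$-frame whenever $B$ has more than $r_0$ distinct rows.*

*Proof.* We begin with a known extraction of unavoidable submatrices [11]. Choose a column $v_1$ on which the distinct rows do not all agree, and a row $u_1$ carrying the minority value. Keep the rows with the other value, and repeat. The $u_s$ obtained are distinct, and so are the $v_s$.

If $r_0$ is large, Ramsey's theorem gives a subsequence, as long as we wish, on which

$$B_{u_tv_s}=\mu\ \ (t>s),\qquad B_{u_sv_s}=1-\mu,\qquad B_{u_tv_s}=\mu'\ \ (t<s),$$

and on which $B_{u_su_t}$ and $B_{v_sv_t}$ are each constant for $s\ne t$. Give each $u_s$ and each $v_s$ its own $l$ nodes of $B[2l]$. We call them $u$-nodes and $v$-nodes.

*Suppose $\mu'=\mu$.* Take the $u$-nodes and the $v$-nodes as the two types of a background, with $b$ given by the values for $s\ne t$. Defects then join only nodes with the same $s$. Each $s$ supplies a ring. Indeed, if its $u$-nodes or its $v$-nodes form a clique of $H$, we use those. Otherwise we use $l/2$ nodes of each sort, which span a complete bipartite graph in $H$.

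We thus obtain an $l$-system of size $k2^{l-1}$. Index its rings by $(s,\omega)$, where $s\le k$, $\omega\in\{\pm1\}^l$ and $\omega_1\cdots\omega_l=1$. Put $D_{s,i}=\sum_\omega\omega_i\,v_{(s,\omega),i}$. For every nonempty proper subset $I$ we have $\sum_\omega\prod_{i\in I}\omega_i=0$. Hence only the first term of (8) survives, and (9) holds with $\Delta'=2^{l-1}\Delta$.

*Suppose $\mu'\ne\mu$.* Reversing the order if necessary, a $u$-node and a $v$-node at different positions are adjacent exactly when the $u$-node comes first. Take $k$ consecutive segments of $2l-1$ positions. At position $j$ of segment $s$ keep one node $y_{s,j}$, a $u$-node for odd $j$ and a $v$-node for even $j$. Put

$$D_{s,i}=(-1)^{i+1}(y_{s,i}-y_{s,2l-i})\quad(i<l),\qquad D_{s,l}=y_{s,l}.$$

The two nodes of $D_{s,i}$ can be distinguished only by nodes lying between them, and these belong to the $D_{s,j}$ with $j>i$. If the $s_i$ are not all equal, take the largest $i$ with $s_i\ne s_l$. No node of the other arguments distinguishes the two nodes of $D_{s_i,i}$, so the left side of (9) vanishes.

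If all the $s_i$ are equal, let $z_i=1$ when the positive node of $D_{s,i}$ is chosen, and $z_i=0$ otherwise. For $i<j$ of opposite parity, the adjacency of the chosen nodes is $z_i$. For equal parity it is a constant, $0$ or $1$. After the reduction $z_i^2=z_i$, the sum (5) is therefore a polynomial with nonnegative coefficients, and $\Delta'$ is the coefficient of $z_1\cdots z_{l-1}$. The cycle $1,2,\dots,l$ contributes to it, so $1\le\Delta'\le l!$. ∎

The next lemma replaces the variables $\eta$ by uniform ones, in the spirit of Ref. [12]. Its last step is the known monotonicity of the bias under restriction [13].

**Lemma 5.** *Let $|X_i|=n$, $1\le R_i\le R$ and $p>2^l\,l\cdot l!$. If a fraction at least $\delta$ of the tuples $(J_1,\dots,J_l)\in\prod_iX_i^{R_i}$ are $(l,k)$-frames, then*

$${\rm bias}_l\le2^l(l/p)^k+2^l\exp\big[-\lambda\delta n/(2^{l+1}Rp^2)\big].$$

*Proof.* We claim that, for any $l\geq1$, every set $\mathcal G$ of tuples of density at least $\delta$ carries a probability measure such that every multilinear form $\Lambda$ modulo $p$ satisfies

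$$\mathbb E\,e(\Lambda(\eta))\le2^l\,\mathbb E\,e(\Lambda(\nu))+(2^l-1)\exp\big[-\lambda\delta n/(2^{l+1}Rp^2)\big]. \tag{10}$$

Here $J$ is drawn from the measure and, given $J$, the $\nu_i$ are independent uniform combinations modulo $p$ of the nodes of $J_i$.

Let $\mathcal G'$ consist of the $J_l$ whose fibre in $\mathcal G$ has density at least $\delta/2$. This set has density at least $\delta/2$. Draw $J_l$ uniformly from it. Fix $\eta_1,\dots,\eta_{l-1}$ and let $\varphi=\Lambda(\eta_1,\dots,\eta_{l-1},\cdot)$.

If $\varphi$ has at least $\delta n/(4R)$ nonzero coefficients, we use (7). Otherwise, at most a fraction $\delta/4$ of all the $J_l$ meet its support, so $\varphi$ vanishes on at least half of the members of $\mathcal G'$. The mean of $e(\varphi(\nu_l))$ given $J_l$ is the indicator of this vanishing. In both cases,

$$\mathbb E\,e(\varphi(\eta_l))\le2\,\mathbb E\,e(\varphi(\nu_l))+\exp\big[-\lambda\delta n/(4Rp^2)\big].$$

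For $l=1$ this is (10). For $l>1$, apply induction to $\Lambda(\cdot,\nu_l)$ and to the fibre over $J_l$, with $\delta/2$ in place of $\delta$. This proves the claim.

Now take $\Lambda=\theta\kappa_l$ and a frame $J$. The mean over one $\nu_i$ is again the indicator that a linear form vanishes. It can only increase when $\nu_i$ is replaced by $\sum_st_{s,i}D_{s,i}$ with uniform $t_{s,i}$. After doing this for each $i$ in turn, (9) gives

$$\mathbb E\,e(\Lambda(\nu))\le\mathbb E\,e\Big(\theta\Delta'\sum_{s=1}^kt_{s,1}\cdots t_{s,l}\Big)\le(l/p)^k.\qquad∎$$

**Lemma 6.** *For all $K,\gamma>0$ there are $r_1$ and $c\in(0,1)$, independent of $\rho$, with the following property. If $M$ is large and $Q_\rho(\Gamma)\ge M^{-K}$, then every set $Y$ of $y\ge M^\gamma$ nodes satisfies ${\rm dist}_{r_1}(\Gamma[Y])\le y^{2-c}$.*

*Proof.* Choose $L$ with $\gamma|L|/3>K$, and let $k=|L|\,2^{\max L}$. Let $r_1\geq 1$ be at least the $r_0$ of Lemma 4 for every $l\in L$. Let $t$ be such that any $t$ nodes contain a clique or an independent set of size $2\max L$. Put

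$$R_0=\tfrac12(r_1+1)(r_1+2),\qquad c=1/(12R_0t^{R_0}),\qquad\xi=y^{-c}.$$

For $u,v\in Y$, let $d(u,v)$ be the fraction of the nodes $z\in Y$ with $a(u,z)\ne a(v,z)$.

Suppose first that there are at most $r_1$ centres such that all but $\xi y/8$ nodes lie within distance $\xi/8$ of one of them. Group the nodes by their nearest centre. Take $u,v$ independent and uniform in $Y$, and take $u',v'$ uniform in their respective groups. The mean distance from a node to its centre is at most $\xi/4$, so

$${\rm Prob}\big[a(u,v)\ne a(u',v')\big]\le\mathbb E\,d(u,u')+\mathbb E\,d(v,v')\le\xi .$$

Between two groups with edge density $\psi$, this probability is $2\psi(1-\psi)\ge\min(\psi,1-\psi)$. The background given by the majority values therefore has at most $\xi y^2$ defects, as required.

Suppose now that no such centres exist. Draw uniformly nodes $u_0,\dots,u_{r_1}$, and a further node $z_{ij}$ for each $i<j$. Each $u_i$ is farther than $\xi/8$ from its predecessors with conditional probability at least $\xi/8$. Thus, with probability at least $(\xi/8)^{R_0}$, every $z_{ij}$ distinguishes $u_i$ from $u_j$. Some fixed pattern of adjacencies with this property occurs in a fraction $\delta_0\ge2^{-R_0^2}(\xi/8)^{R_0}$ of the $R_0$-tuples.

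Consider arrays of nodes with $R_0$ rows of length $t$. Apply Jensen's inequality once for each row, as in Ref. [14]. It shows that, in a fraction at least $\delta_0^{\,t^{R_0}}=\Omega(y^{-1/12})$ of the arrays, every choice of one node per row has the pattern. Only a fraction $O(1/y)$ of all arrays repeat a node. Each remaining array with the pattern contains a graph $B[2\max L]$ in which $B$ has more than $r_1$ distinct rows. By Lemma 4, it contains an $(l,k)$-frame for every $l\in L$.

For a given $l$, one fixed division of the cells of the array into $l$ groups yields a frame in a constant fraction of these arrays. Choose disjoint sets $X_i\subset Y$ of size $\lfloor y/l\rfloor$ at random. A given array has its $i$th group inside $X_i$, for all $i$, with probability bounded below. For some choice of the $X_i$, Lemma 5 therefore applies with $\delta=y^{-1/10}$ and $R=R_0t$.

Taking $y^{1/3}\le p\le2y^{1/3}$, we get ${\rm bias}_l=O(p^{-k})$. Lemma 1 then gives $Q_\rho(\Gamma)=O(M^{-\gamma|L|/3})$, a contradiction. ∎

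### C. Sparse case

To lower the exponent from $2-c$ to $1+\varepsilon$, we need one background which works at all scales. In structural graph theory, the passage from a graph to a defect graph is called a flip [15].

**Lemma 7.** *For all $r_1$ and $t\geq2$ there are $r_2,t_2$ such that every graph has one of the following:*

- *a copy of $B[t]$, where $B$ has more than $r_1$ distinct rows and order less than $2^{r_1+2}$;*
- *a background with $r_2$ types whose defect graph contains no complete bipartite graph $K_{t_2,t_2}$.*

*Proof.* Put $n_j=8^{r_1+1-j}t$. At stage $j$ we hold a copy of $B[n_j]$, with classes $C_\alpha$, where $B$ has order $2^{j+1}-2$ and at least $j$ distinct rows. Stage $0$ is empty, and stage $r_1+1$ is the first alternative.

At a stage $j\le r_1$, define the type of a node $v$ as the vector $\tau(v)$ whose entry $\tau(v)_\alpha$ is the majority value of $a(v,\cdot)$ on $C_\alpha$, ties being resolved as $0$. If $\tau(u)$ and $\tau(v)$ are the rows $\alpha,\alpha'$ of $B$, put $b(u,v)=B_{\alpha\alpha'}$. This is well defined because $B$ is symmetric. Otherwise put $b(u,v)=0$. The number of types is bounded in terms of $r_1$. It remains to show that a $K_{t_2,t_2}$ in the defect graph, with $t_2$ large, allows us to reach stage $j+1$.

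By the pigeonhole principle and Ramsey's theorem, there are disjoint sets $U,V$ of size $n_{j+1}$, outside the classes and completely joined in $H$, with two further properties. Each is a clique or an independent set of the graph. Within each, all nodes have the same neighbours in $\bigcup C_\alpha$.

In each $C_\alpha$ choose disjoint subsets $C'_\alpha,C''_\alpha$ of size $n_j/8$, on each of which the adjacencies to $U$ and to $V$ are constant, and such that

$$a(U,C'_\alpha)=\tau(U)_\alpha,\qquad a(V,C''_\alpha)=\tau(V)_\alpha .$$

This is possible because each subset can be chosen within a set of at least $n_j/4$ nodes. These subsets, together with $U$ and $V$, form a graph $B'[n_{j+1}]$.

The rows $C''_\alpha$ of $B'$ already include as many distinct rows as $B$ has. If $B'$ had no more, the rows $U$ and $V$ would equal some rows $C''_\alpha$ and $C''_{\alpha'}$. Reading them in the columns $C'$ and $C''$, respectively, shows that $\tau(U)$ and $\tau(V)$ are the rows $\alpha$ and $\alpha'$ of $B$. Then

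$$a(U,V)=a(C''_\alpha,V)=\tau(V)_\alpha=B_{\alpha'\alpha}=b(U,V),$$

although $U$ and $V$ are joined in $H$. Hence $B'$ has more distinct rows than $B$. ∎

We shall use three classical facts about a graph with $n$ nodes and $E$ edges:

- It has an independent set of size at least $n^2/(2E+n)$ (Turán).
- If it contains no $K_{t,t}$, then $E=O_t(n^{2-1/t})$ [16].
- If $l\geq4$ is even and $E>50\,l\,n^{1+2/l}$, it contains a cycle of length $l$ [17].

*Proof of Theorem 1.* Assume $\varepsilon<1$ and $Q_\rho(\Gamma)\ge M^{-K}$. Put $\gamma=\varepsilon/4$ and take $r_1,c$ from Lemma 6. Choose $L_1$ with $c\gamma|L_1|/6>K$, put $t=r_1\max L_1$, and take $r_2,t_2$ from Lemma 7. None of these depends on $\rho$. We prove (4) with $r=r_2$.

*First step: $\Gamma$ does not contain $\lceil M^\gamma\rceil$ disjoint graphs $B[t]$ of the kind described in Lemma 7.*

Suppose it does. By Lemma 6, their union has a background with $r_1$ types and $O(M^{\gamma(2-c)})$ defects. By Turán's bound, there are $\Omega(M^{c\gamma})$ copies with no defect between any two of them.

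In each class $\alpha$ of such a copy, keep $\max L_1$ nodes of a single type. The matrix of the values of $b$ between these sets has at most $r_1$ distinct rows, so it differs from $B$. If it differs at a diagonal entry, one of the sets is a clique of $H$. Otherwise two of them span a complete bipartite graph in $H$, with no defects inside either. In both cases the copy contains a ring of each length $l\in L_1$.

We obtain $l$-systems of size at least $M^{c\gamma/2}$ for all $l\in L_1$. Lemma 3 gives $Q_\rho(\Gamma)\le2M^{-c\gamma|L_1|/6}<M^{-K}$, a contradiction.

Remove a maximal disjoint family of such copies, which has $O(M^\gamma)$ nodes. By Lemma 7, the remaining graph has a background with $r_2$ types whose defect graph $H$ contains no $K_{t_2,t_2}$.

*Second step: $H$ has at most $M^{1+\varepsilon}/2$ edges.*

Suppose it has more. We find a nonempty set $U$ such that $H[U]$ has minimum degree at least $M^\gamma$ and all its even cycles are rings. If a set of nodes of one type has this minimum degree, we take it.

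Otherwise, greedy colouring divides the nodes into at most $2r_2M^\gamma$ sets, each of one type and independent in $H$. Two of these sets span at least $M^{1+2\gamma}/(4r_2^2)\geq M^{1+\gamma}$ edges. Deleting from them, one at a time, the nodes of degree less than $M^\gamma$ leaves the required $U$.

Fix an even $l\ge4/\gamma$. After any $M^\gamma/2$ nodes of $U$ are removed, the minimum degree is still at least $M^\gamma/2$, so a cycle of length $l$ remains. Hence $U$ contains $\lfloor M^\gamma/(2l)\rfloor$ disjoint rings. Their union spans $O(M^{\gamma(2-1/t_2)})$ edges of $H$. By Turán's bound, they contain an $l$-system of size at least $M^{\gamma/(2t_2)}$.

Take a set $L_2$ of such lengths with $\gamma|L_2|/(6t_2)>K$. Lemma 3 again gives a contradiction.

Finally, assign arbitrary types to the removed nodes. This adds $O(M^{1+\gamma})$ defects, and (4) follows. ∎

## III. Restricted occupation of phase space

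The previous section concerns the minors of one matrix. Scale invariance identifies the minors of a large matrix with the smaller members of the ensemble, and so turns Theorem 1 into a statement about entropy.

### A. Asymptotically scale-invariant case

**Theorem 2.** *Let an ensemble satisfy (2), and let $S_q^{\rm sp}=O(N^\beta)$ for some $0<q<1$ and $\beta\ge0$. For every $\varepsilon>0$ there is $r=r(q,\beta,\varepsilon)$ such that*

$$P_N\big({\rm dist}_r\le N^{1+\varepsilon}\big)\to1. \tag{11}$$

*In particular, (11) holds if any of the three entropies in (3) is extensive for some $0<q<1$.*

*Proof.* Put $K_0=(\beta+1)/(1-q)$. Let $\Sigma_n$ be the set of spectra having probability at least $n^{-K_0}$ under $P_n$. Then $|\Sigma_n|\le n^{K_0}$, and the other spectra have total probability at most

$$n^{-K_0(1-q)}\sum_ip_i^q=O(1/n).$$

Take $r=r(K_0+2,\varepsilon)$, fix $\rho$, and let $n=\lfloor\rho N\rfloor$. By (2) and invariance under relabelling, a uniformly chosen $n\times n$ minor of a matrix drawn from $P_N$ has distribution within $C\ln(N/n)$ of $P_n$. Its spectrum therefore lies outside $\Sigma_n$ with probability at most $C\ln(1/\rho)+o(1)$.

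Independent selection keeps exactly $n$ nodes with probability at least $1/N$, for large $N$. If ${\rm dist}_r(\Gamma)>N^{1+\varepsilon}$, Theorem 1 thus shows that a uniform $n\times n$ minor of $\Gamma$ has its spectrum in $\Sigma_n$ with probability at most $N^{K_0}\cdot N\cdot N^{-K_0-2}=1/N$. Hence

$$\limsup_{N\to\infty}P_N\big({\rm dist}_r>N^{1+\varepsilon}\big)\le C\ln(1/\rho).$$

Since $r$ does not depend on $\rho$, we may let $\rho\to1$. ∎

The region (11) contains only $\exp[O(N^{1+\varepsilon}\ln N)]$ of the $2^f$ adjacency matrices. The restricted graphs of Ref. [3] lie in it with $r=1$.

### B. Strictly scale-invariant case

Call a strictly scale-invariant ensemble *pure* if its minors on disjoint sets of nodes are independent. These are the random graphs generated by a fixed kernel, or graphon, and every strictly scale-invariant ensemble is a mixture of them [8,18].

Let $B$ be a symmetric $0/1$ matrix of order $r$ with distinct rows, and let $w$ be a probability vector with positive entries. In the *block ensemble* $(B,w)$ the nodes receive independent types with distribution $w$, and are joined as $B$ prescribes. Let $g$ be the number of permutations of the types which preserve both $B$ and $w$.

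**Theorem 3.** *Consider a strictly scale-invariant ensemble, and let $0<q<1$.*

*(a) Each of $S_q^{\rm sp}$ and $S_q^{\rm iso}$ is polynomially bounded if and only if the ensemble is a mixture of block ensembles with a bounded number of blocks. The entropy $S_q^{\rm el}$ is never extensive.*

*(b) If the ensemble is pure, $S_q^{\rm iso}$ is extensive if and only if it is a block ensemble with $r\ge6$ blocks and*

$$q=1-\frac4{r-1}. \tag{12}$$

*In that case*

$$\lim_{N\to\infty}\frac{S_q^{\rm iso}}f=2\pi^2(r-1)\,g^{q-1}\,q^{-(r-1)/2}\,(w_1\cdots w_r)^{(1-q)/2}. \tag{13}$$

*When $B$ is the identity matrix, $S_q^{\rm sp}=S_q^{\rm iso}$.*

*(c) If the ensemble is pure and is not a block ensemble, the largest probability of a spectrum is $O(N^{-K})$ for every $K$.*

*Proof.* We start with three observations.

First, if ${\rm dist}_r(\Gamma)\le N^{3/2}$, a uniform set of $n=\lfloor N^{1/5}\rfloor$ nodes contains on average $O(N^{-1/10})$ defects. Therefore

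$$P_n({\rm dist}_r=0)\ge[1-o(1)]\,P_N({\rm dist}_r\le N^{3/2}). \tag{14}$$

Second, suppose that $P_n({\rm dist}_r=0)=1$ for all $n$. For a graph drawn from $P_M$, record a background without defects and the frequencies of its types. Sampling $N$ nodes with replacement, instead of without, changes the distribution of their types by at most $N^2/M$. The recorded data lie in a compact space, so their distribution has a limit along a subsequence $M\to\infty$.

After deleting types of weight zero and merging types with equal rows, this limit represents the ensemble as a mixture of block ensembles $P^\theta$ with at most $r$ blocks. If the ensemble is pure, then $\mathbb E[P_n^\theta(F)^2]=P_n(F)^2$ for every graph $F$. So $P^\theta=P$ almost surely, and the ensemble is itself a block ensemble.

Third, in a block ensemble, suppose that every type occurs at least twice. Two nodes then have the same type exactly when no third node distinguishes them. The graph thus determines its partition into blocks.

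(a) If $S_q^{\rm sp}$ is polynomially bounded, Theorem 2 and (14) give $P_n({\rm dist}_r=0)\to1$ for some $r$. This probability is nonincreasing in $n$, so it always equals one, and the second observation applies. Conversely, there are at most $2^{r^2}(N+1)^r$ isomorphism classes of $r$-block graphs. With (3), this proves the equivalences.

If $S_q^{\rm el}$ were extensive, the ensemble would be such a mixture. In a block ensemble with $r\ge2$, the third observation bounds the probability of a labelled graph by $r!\,(\max w_i)^N$ plus an exponentially small term. So $\sum p_i^q$ grows exponentially. By concavity, a mixture giving positive weight to these ensembles has superpolynomial $S_q^{\rm el}$. Only mixtures of the empty and complete graphs remain, and their entropy is bounded.

(b) Extensivity requires a block ensemble, by (a) and the second observation. The block sizes $\mathbf n$ have the multinomial distribution $m(\mathbf n)$. Outside the window $\max_i|n_i-Nw_i|\le N^{3/5}$, the sum of $m(\mathbf n)^q$ is smaller than any power of $1/N$. Inside it, Stirling's formula gives, uniformly,

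$$m(\mathbf n)\sim\big[(2\pi N)^{r-1}w_1\cdots w_r\big]^{-1/2}\exp\Big[-\sum_i\frac{(n_i-Nw_i)^2}{2Nw_i}\Big].$$

By the third observation, for large $N$ two points of the window give isomorphic graphs exactly when one of the $g$ symmetries relates them. Points with two equal coordinates contribute a vanishing fraction of the sum of $m(\mathbf n)^q$. All other classes consist of $g$ equally probable points. The Gaussian Riemann sum then gives

$$\sum_ip_i^q\sim g^{q-1}\,q^{-(r-1)/2}\big[(2\pi N)^{r-1}w_1\cdots w_r\big]^{(1-q)/2}. \tag{15}$$

Since $f\sim N^2/2$, extensivity means $(r-1)(1-q)=4$. This yields (12) and (13), and $q>0$ requires $r\ge6$.

When $B$ is the identity, the graph is a disjoint union of cliques. Its nonnegative eigenvalues are the numbers $n_i-1$ for the nonempty cliques, and they determine it up to isomorphism.

(c) Take $r=r(K+1,1/2)$. By the second observation, $P_{n_0}({\rm dist}_r=0)<1$ for some $n_0$. By purity, $P_n({\rm dist}_r=0)$ decays exponentially in $n$. Then (14) shows that $P_{2N}({\rm dist}_r\le(2N)^{3/2})$ is smaller than any power of $1/N$.

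For every other graph on $2N$ nodes, Theorem 1 with $\rho=1/2$ bounds the probability of a given spectrum of a uniform $N\times N$ minor by $(2N+1)(2N)^{-K-1}$. Averaging over the graph proves the claim. ∎

Disorder can change the index. Let $B$ be the identity and draw $w$ uniformly from the simplex. The block sizes are then uniform over the $\binom{N+r-1}{r-1}$ possibilities, almost all of which have distinct coordinates. For the spectrum,

$$\sum_ip_i^q\sim\Big[\frac{N^{r-1}}{(r-1)!\,r!}\Big]^{1-q}. \tag{16}$$

With $r=2d+1$ and $d\ge2$, the entropy $S_q^{\rm sp}$ is extensive for $q=1-1/d$. The indices found in Ref. [3] under asymptotic scale invariance are thus attained by the eigenvalues of a strictly scale-invariant ensemble.

## IV. Conclusion

We have shown that, for ensembles of adjacency matrices satisfying (2), a restriction of phase space is necessary for the extensivity of $S_q$ with $0<q<1$, even if only the eigenvalues are observed. The restriction always has the same form: a bounded number of blocks and at most $N^{1+\varepsilon}$ defects. Strict scale invariance forbids such extensivity for the matrix elements, but allows it for the unlabelled graph and for the spectrum. In pure ensembles, the indices for the unlabelled graph are exactly those in (12).

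We have not determined the spectral index for a general block pattern $B$, since different block sizes may give the same eigenvalues. The proof of Theorem 1 also uses that the entries are $0$ or $1$, so signed and continuous ensembles are not covered.
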